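# The Price of a Bin: Worst-Case False Discovery Rate in Behavior Discovery with Binned Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A behavior discovery agent decides how many hypotheses to test while it is testing them. DISCO (Madras et al., 2026) lets such an agent run eBH with the observed number of hypotheses, provided that the agent sees each $e$-process only through a fixed set of bins. The known pre-hoc bounds on the resulting false discovery rate (FDR) grow linearly with the query budget. We determine how far they can be improved.

Consider unboosted DISCO at nominal level $\alpha$, with uniform null $p$-values, the calibrator $\kappa p^{\kappa-1}$ and $J$ bin edges, and put $x=J\alpha$. We prove that its worst-case FDR, over all budgets, probe limits, edge locations, values of $\kappa$, models and selectors, is $(1+o(1))\,x\log(1/x)$ as $x\to0$, uniformly in $J$. For $J\ge2$ the next term has order exactly $x\sqrt{\log(1/x)}$. So the dependence on the budget can be removed, but the logarithm cannot, and every edge has a cost. If instead $J\alpha\to\infty$, the worst-case FDR tends to one, even under the global null.

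## 1 Introduction

Agents that audit generative models propose hypotheses, query the model, and use what they learn to propose more. The eBH procedure (Wang and Ramdas, 2022) can certify their findings, but its threshold depends on a pool size that must be fixed in advance. Madras et al. (2026) introduced DISCO so that the observed pool size can be used instead. Their idea is to limit feedback: the agent is told only which of a few bins each $e$-process occupies.

Their analysis treats a run as lost whenever any null reaches the top bin. Long runs make this likely, so the guarantee becomes vacuous at large budgets. This leaves open whether binning protects a long search at all, and how the protection weakens as bins are added.

We answer both questions for unboosted DISCO with uniform null $p$-values. Worst cases below range over all budgets and per-hypothesis probe limits (Sec. 2). We make three contributions.

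- **A guarantee that is free of the budget.** With $J$ bin edges placed anywhere, the FDR is at most $(1+o(1))J\alpha\log\frac1{J\alpha}$ as $J\alpha\to0$ (Theorem 2). For two bins we give an explicit bound (Theorem 1).
- **Matching lower bounds.** We construct selectors that obey the restrictions of DISCO and attain this bound as $\kappa\to1$. For each fixed $\kappa$ we determine the leading term exactly for two bins, and within a factor $2-\kappa$ for more. With $J\gg1/(\kappa\alpha)$ edges, a selector can force a false discovery with probability close to one.
- **The cost of elapsed time.** With three or more bins, a selector also learns from how long an $e$-process stays above an edge. In the worst case over $\kappa$, this adds a term of order exactly $J\alpha\sqrt{\log\frac1{J\alpha}}$ (Theorem 3).

The closest earlier bounds are the $\alpha(1+\log(1/\alpha))$ bounds of Su (2018) and Fischer et al. (2024), which assume a fixed pool size or fixed weights. App. A discusses these and other related work.

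## 2 Behavior Discovery with Binned Feedback

**Notation.** DISCO has a budget of $N$ rounds. In each round a *selector* probes one hypothesis, old or new, with a fresh batch of queries. This yields a $p$-value $p$. The $e$-process of that hypothesis, which starts at 1, is then multiplied by $\kappa p^{\kappa-1}$, where $\kappa\in(0,1)$.

The *edges* $0<b_1<\dots<b_J=e_{\max}$, with $e_{\max}>1$, define the $J+1$ bins $[0,b_1),\dots,[b_J,\infty)$. A hypothesis is *frozen*, and cannot be probed again, once it reaches $e_{\max}$ (it *exits*) or has been probed $n_{\max}$ times.

Let $K$ be the number of hypotheses opened during the run, and let $K_0$ be the number of nulls among them. The last step is $\mathrm{eBH}(\alpha,K)$ at a nominal level $\alpha\in(0,1)$. It finds the largest $r\geq 1$ such that at least $r$ final $e$-values are at least $K/(\alpha r)$, and rejects those hypotheses. If there is no such $r$, it rejects nothing. The false discovery proportion FDP is the fraction of rejections that are null, with $0/0=0$, and $\mathrm{FDR}=\mathbb E[\mathrm{FDP}]$.

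We number the nulls in the order in which they are opened. We use the assumptions of Madras et al. (2026) with a uniform null law, in the following form.

**Assumption 1 (Fresh uniform nulls).** The successive $p$-values of the $i$-th null are read from a *tape* $p^i_1,p^i_2,\dots$. All tape entries are independent and uniform on $(0,1)$. All other randomness, including the selector's coins, the queries and the outputs for non-null hypotheses, is generated from a variable $\omega$ independent of the tapes.

**Assumption 2 (Binned feedback).** The choices of hypotheses and queries depend on the tapes only through the bins revealed in earlier rounds.

**Definition 2.1 (Worst-case FDR).** Let $W_J(\alpha,\kappa)$ be the supremum of the FDR over all $N$, all $n_{\max}$, all choices of $J$ edges, and all models and selectors satisfying Assumptions 1 and 2. Let $W_J(\alpha)=\sup_{\kappa\in(0,1)}W_J(\alpha,\kappa)$.

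Throughout, we write
$$x=J\alpha,\qquad L=\log(1/x).$$

### 2.1 Background: the Existing Pre-Hoc Guarantee

Let $P_H$ be the probability that a null exits within $n_{\max}$ probes. Let $E_A$ be the maximum, over $m\le n_{\max}$, of the mean of a null $e$-process after $m$ probes given that it has not exited. Optional stopping gives $E_A\le1$. For $J=1$ and a deterministic bound $\bar K\ge K$, such as $\bar K=N$, Madras et al. (2026) prove
$$\mathrm{FDR}\le\alpha E_A+\bar K P_H. \tag{1}$$
Their knapsack refinement lowers the second term, which remains linear in $N$. Their bound for $J\ge2$ replaces $E_A$ by a quantity that is at least $b_{J-1}$. None of these gives a nontrivial bound on $W_J$.

## 3 The Worst-Case FDR of DISCO

We outline the argument and then state the theorems. Full proofs are in Apps. B–F.

**Step 1.** From the viewpoint of one null, the rest of the algorithm watches its bins, stops, and names a threshold $y$ that its $e$-value must reach. This reduces the FDR to a sum of stopping problems, in which the $i$-th null contributes at most $\alpha/i$. The sum of these bounds diverges, so we must find the indices at which they can be attained.

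**Step 2.** A null crosses an edge $b>1$ with probability $\kappa/b$. If the $i$-th null does so, the selector can add about $i/(\alpha b)$ easy true discoveries and open no further hypotheses. The FDP is then about $\alpha b/i$. Summing over $\alpha b<i<b/J$ gives about $\kappa\alpha L$. Widely separated edges offer $J$ such opportunities in turn.

**Step 3.** For the upper bound we must handle the larger indices. A long stay above $b$ suggests a value far above $b$, so the selector could try to use time in place of further edges. We prove two facts that limit this. Given any bin trajectory, the $e$-value has a polynomial tail above the highest edge reached. Also, naming a threshold $u$ times that edge loses a factor of order $\sqrt{\log u}$. Together they bound the large remaining contributions by $O(x\sqrt L)$. A product martingale bounds the small ones by $O(x)$.

### 3.1 Theorem statements

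**Two bins.** Here we determine the worst case up to $2\alpha$, for every $\kappa$.

**Theorem 1 (Two Bins).** *Suppose that Assumptions 1 and 2 hold and $J=1$. Put $q=\alpha e_{\max}P_H$. Then $q\le\kappa\alpha$ and, for every budget,*
$$\mathrm{FDR}\le\alpha E_A+q\Big(1+\log\frac1q\Big).$$
*Moreover,*
$$\kappa\alpha\log\frac1{\kappa\alpha}\;\le\;W_1(\alpha,\kappa)\;\le\;\kappa\alpha\log\frac1{\kappa\alpha}+(1+\kappa)\alpha .$$

For example, take $\alpha=0.05$, $\kappa=0.2$, $e_{\max}=50$ and $n_{\max}=3$. Madras et al. report $P_H\approx2.6\times10^{-3}$ and $E_A\approx0.75$. Bound (1) is $0.12$ at 30 rounds, or $0.068$ with their refinement, and it exceeds 1 at 400 rounds. Theorem 1 gives about $0.077$ at every budget.

**Any number of bins.** The next upper bound does not depend on where the edges are placed.

**Theorem 2 (Any Number of Bins).** *There is an absolute constant $C$ such that, for all $\kappa\in(0,1)$ and all $J\ge1$ and $\alpha$ with $x\le1/e$,*
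$$\kappa\,x\,(L-\log L-1)\;\le\;W_J(\alpha,\kappa)\;\le\;\kappa(2-\kappa)\,xL+Cx\sqrt L .$$
*For all $J$, $\alpha$ and $\kappa$ we also have $W_J(\alpha,\kappa)\ge1-e^{-\kappa x}$, even if the supremum is restricted to models in which every hypothesis is null.*

**Theorem 3 (The Worst Case to Second Order).** *There are absolute constants $c,C,x_0>0$ such that, whenever $J\ge2$ and $x\le x_0$,*
$$xL+c\,x\sqrt L\;\le\;W_J(\alpha)\;\le\;xL+C\,x\sqrt L .$$

To first order, $J$ edges therefore act like Su's bound at level $J\alpha$. That bound itself, $x(1+L)$, fails for $J\ge2$ and small $x$.

**Corollary 4 (The Best Nominal Level).** *As the target FDR $\eta$ tends to 0, uniformly in $J\ge1$,*
$$\sup\{\alpha: W_J(\alpha)\le\eta\}=(1+o(1))\,\frac{\eta}{J\log(1/\eta)} .$$

*Proof.* Since $W_J(\alpha)\ge1-e^{-x}$, the constraint forces $x\to0$. Theorem 2 then gives $W_J(\alpha)=(1+o(1))\,x\log(1/x)$, which we invert. ∎

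We make three notes on scope.

First, the lower bounds hold for every final step that rejects at least what $\mathrm{eBH}(\alpha,K)$ rejects, including boosted eBH. The upper bounds concern unboosted eBH. They remain valid if the selector may stop early.

Second, the lower bounds use a large probe limit, and this is necessary. A run that spends its whole budget has $K\ge N/n_{\max}$, so the usual eBH argument gives $\mathrm{FDR}\le\alpha n_{\max}$. Our constructions do not contradict (1), and they make no claim about the experiments of Madras et al. with $n_{\max}=3$.

Third, the upper bound depends on the calibrator. If $\kappa p^{\kappa-1}$ is replaced by the valid calibrator $2\cdot\mathbf 1\{p\le1/2\}$, then three bins already have worst-case FDR equal to 1 (App. F.4).

## 4 Conclusion

Under uniform nulls, binning protects unboosted DISCO at every budget, and the worst-case FDR with $J$ edges is asymptotic to $J\alpha\log\frac1{J\alpha}$ as $J\alpha\to0$. It tends to zero exactly when $J\alpha$ does. We have not determined the leading constant for a fixed $\kappa$ and $J\ge2$, which lies between $\kappa$ and $\kappa(2-\kappa)$. Upper bounds for the boosted procedure also remain open.

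## A Related Work

**Sequential testing with eBH.** The algorithm we study, and the observation that bins separate a null $e$-process from the rest of the run, are due to Madras et al. (2026). For a fixed pool, eBH tolerates adaptive sampling and stopping (Xu et al., 2021; Wang et al., 2025). Growing pools are usually handled with summable weights (Fischer et al., 2024). De Heide (2026) shows that such weights are forced for admissible pointwise mergers that are coherent across horizons. Tavyrikov et al. (2026) find the sharp first-order correction for Simes' test on running maxima of a fixed number of $e$-processes. Our setting differs from these because the denominator of eBH is itself chosen from binned feedback.

**The logarithm of the level.** Su (2018) proved the bound $\alpha(1+\log(1/\alpha))$ for independent or positively dependent nulls with adversarial non-nulls. He showed it to be asymptotically sharp by surrounding the most significant nulls with just enough sure discoveries. Fischer et al. (2024) carried both results over to stopped online BH. We borrow this padding device, and Theorem 1 adapts that line of argument to DISCO. The dependence on $J$ in Theorem 2 and the second-order term in Theorem 3 are, to our knowledge, new.

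**Tools.** The leave-one-out identity in Lemma 5 is standard in FDR proofs; see Benjamini and Yekutieli (2001). The comparison density in Lemma 7 is a quasi-stationary law of the kind studied by Iglehart (1974), and the comparison is a total positivity argument (Karlin, 1968). Lemma 8 is a "missing factor" bound in the spirit of Talagrand (1995). Multiplying sequential $e$-values, as in App. E, appears in Vovk and Wang (2021). We prove every version that we use.

## B Reduction to a Single Null Hypothesis

Let $E_n=\prod_{m\le n}\kappa p_m^{\kappa-1}$ be a generic null $e$-process, run without freezing. It is a martingale with $E_0=1$. Let $D_n$ be its bin. For a trajectory $d$ of length $n$ and positive probability, define
$$F(d,y)=\mathbb P(E_n\ge y\mid D_{1:n}=d),\qquad M(d)=\mathbb E[E_n\mid D_{1:n}=d],$$
with $M(\emptyset)=1$. Markov's inequality gives $yF(d,y)\le M(d)$.

A *bin rule* is a pair $(\tau,y)$, where $\tau$ is a bounded stopping time of the bin sequence and $y>0$ is a function of $D_{1:\tau}$.

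For $i\le K_0$, let $\tau_i$, $D^i$ and $E^i$ be the probe count, bin trajectory and final $e$-value of the $i$-th null. Let $r_i\ge1$ be the number of rejections that the final step would make if $E^i$ were replaced by $\infty$. Put
$$y_i=\frac K{\alpha r_i},\qquad \psi_i=\frac{F(D^i,y_i)}{r_i}=\frac\alpha K\,y_iF(D^i,y_i).$$
Terms with $i>K_0$ are zero. Let $\omega_{-i}$ consist of $\omega$ and all tapes except the $i$-th.

**Lemma 5.** *The event $\{i\le K_0\}$ is determined by $\omega_{-i}$. Given $\omega_{-i}$ on this event, $(\tau_i,y_i)$ is a bin rule for tape $i$. Moreover,*
$$\mathrm{FDP}=\sum_{i\le K_0}\frac{\mathbf 1\{E^i\ge y_i\}}{r_i},\qquad \mathbb E\Big[\frac{\mathbf 1\{E^i\ge y_i\}}{r_i}\;\Big|\;\omega_{-i},D^i\Big]=\psi_i .$$

*Proof.* Fix $\omega_{-i}$. The run does not use tape $i$ before opening the $i$-th null, and afterwards it only reads that tape's bins in order. Hence $\tau_i$ is a stopping time of those bins. The count $K$, all other trajectories and all other final $e$-values are functions of $D^i$, and so are $r_i$ and $y_i$. For each $d$ of length $n$, the event $\{D^i=d\}$ is either empty or the event that the first $n$ bins of tape $i$ equal $d$. This gives the conditional expectation.

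Let $r$ be the actual number of rejections. Raising an $e$-value cannot lower it, so $r\le r_i$. If null $i$ is rejected, then $E^i\ge K/(\alpha r)\ge y_i$. Conversely, if $E^i\ge y_i$, then at least $r_i$ actual $e$-values reach $K/(\alpha r_i)$. In that case $r=r_i$ and null $i$ is rejected. This gives the formula for the FDP. ∎

Since $K\ge i$, every event $A\subseteq\{i\le K_0\}$ determined by $(\omega_{-i},D^i)$ satisfies
$$\mathbb E[\psi_i\mathbf 1_A]\;\le\;\frac\alpha i\,\mathbb E\big[y_i\mathbf 1\{E^i\ge y_i\}\mathbf 1_A\big]\;\le\;\frac\alpha i . \tag{2}$$
The last inequality follows from optional stopping.

## C What Bins Reveal about a Null $e$-Process

Let $U$ denote an independent uniform variable, and let $T_a=\inf\{n:E_n\ge a\}$. Given $E_{0:n-1}$ and the event $E_n\ge a$, the value $p_n$ is uniform on an interval with left endpoint 0. Under this conditioning, therefore,
$$E_n\ \text{ has the law of }\ \max(a,\kappa E_{n-1})\,U^{\kappa-1},\qquad\text{where }\mathbb E[U^{\kappa-1}]=1/\kappa. \tag{3}$$

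**Lemma 6 (Crossing).** *For $a>1$, $\mathbb P(T_a<\infty)=\kappa/a$. Given $T_a=n$ and $E_{0:n-1}$, the value $E_n$ has the law of $aU^{\kappa-1}$.*

*Proof.* The second claim is (3). Optional stopping then gives
$$1=\frac a\kappa\,\mathbb P(T_a\le n)+\mathbb E[E_n;\,T_a>n].$$
Since $\mathbb E\log E_1=\log\kappa+1-\kappa<0$, we have $E_n\to0$ almost surely. The last term tends to 0 by bounded convergence. ∎

Let $\mathcal Z=\{1\}\cup\{b_j:b_j>1\}$. For $b\in\mathcal Z$, let $b^+$ be the next element of $\mathcal Z$, or $\infty$ if there is none. The interval $[b,b^+)$ lies within one bin. The *record* $Z_n$ is the largest element of $\mathcal Z$ that does not exceed $\max_{0\le m\le n}E_m$. It is a function of $D_{1:n}$.

### C.1 A Tail Bound for Every Trajectory

**Lemma 7.** *If $d$ has positive probability and record $b$, then $F(d,ub)\le2u^{-1/4}$ for all $u>1$.*

*Proof.* Let $n$ be the length of $d$, and let $m$ be the last time in $\{0,\dots,n\}$ with $E_m\le b$. If $m=n$, then $E_n<ub$. Otherwise, condition on $D_{1:n}=d$, on $m$ and on $E_{0:m}$. The only condition this places on the later steps is that $E_{m+1},\dots,E_n\in(b,b^+)$.

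Define
$$Y_t=\frac{\log(E_{m+t}/b)}{1-\kappa},\qquad h=\frac{\log(b^+/b)}{1-\kappa},\qquad \gamma=\frac{\log(1/\kappa)}{1-\kappa}>1 .$$
The unconditioned increments of $Y$ are standard exponentials minus $\gamma$, and $Y_0\le0$. So the density of $Y_t$ given $Y_1,\dots,Y_t\in(0,h)$ is proportional to $f_t$, where for $v>0$
$$f_1(v)=e^{-v}\mathbf 1\{v<h\},\qquad f_{t+1}(v)=\mathbf 1\{v<h\}\,e^{-v-\gamma}\int_0^{v+\gamma}f_t(w)e^w\,dw .$$

Let $\lambda=1-1/\gamma$ and $f(v)=(v+\gamma)e^{-\lambda v}$. The function $f(w)e^w$ is the derivative of $\gamma we^{w/\gamma}$, so
$$e^{-v-\gamma}\int_0^{v+\gamma}f(w)e^w\,dw=\gamma e^{1-\gamma}f(v).$$
Consequently,
$$\frac{f_{t+1}(v)}{f(v)}=\gamma e^{1-\gamma}\,\mathbf 1\{v<h\}\,\frac{\int_0^{v+\gamma}(f_t/f)(w)\,f(w)e^w\,dw}{\int_0^{v+\gamma}f(w)e^w\,dw}.$$
The ratio $f_1/f$ is nonincreasing, and a running weighted average of a nonincreasing function is nonincreasing. By induction, $f_t/f$ is nonincreasing for every $t$.

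The law proportional to $f_t$ is therefore stochastically smaller than the law on $(0,\infty)$ proportional to $f$. The tail of the latter at $v$ is
$$\Big(1+\frac{\lambda v}{1+\lambda\gamma}\Big)e^{-\lambda v}\le2e^{-\lambda v/2}.$$
Take $v=(\log u)/(1-\kappa)$. With $s=\log(1/\kappa)$,
$$\frac\lambda{1-\kappa}=\frac1{1-e^{-s}}-\frac1s=\frac12+\frac12\coth\frac s2-\frac1s\ge\frac12 .$$
Hence $\lambda v\ge\frac12\log u$. Averaging over $m$ and $E_{0:m}$ completes the proof. ∎

### C.2 Markov's Inequality at a Fixed Time

**Lemma 8.** *For all $m\ge1$ and $z>\kappa$, we have $z\,\mathbb P(E_m\ge z)\le\sqrt{2/\log(z/\kappa)}$.*

*Proof.* Put $\ell=\log(z/\kappa)$. If $\ell\le2$, Markov's inequality suffices, so assume $\ell>2$.

Let $\varphi_k(g)=g^ke^{-g}/k!$. We need two bounds:
$$\varphi_k(g)\le g^{-1/2}\quad(g>0),\qquad\qquad \varphi_k(g)\le\frac1{g-k}\quad(g>k). \tag{4}$$
For the first, Stirling's inequality gives $\varphi_k\le(k+1)^{-1/2}$ for all $k\ge0$, so $g\varphi_k(g)^2=(k+1)\varphi_k(g)\varphi_{k+1}(g)\le1$. The second holds because $\varphi_k$ is a probability density that decreases on $[k,\infty)$.

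Let $d\mathbb Q=E_m\,d\mathbb P$, $k=m-1$ and $\theta=(1-\kappa)/\kappa$. Under $\mathbb Q$, the variables $-\log p_1,\dots,-\log p_m$ are independent exponentials with rate $\kappa$. Hence
$$\log(E_m/\kappa)=\theta G-k\log(1+\theta),$$
where $G$ has density $\varphi_k$. The $\mathbb Q$-density of $\log(E_m/\kappa)$ at $v\ge\ell$ is $\rho(v)=\varphi_k(g)/\theta$, where $g$ satisfies
$$v=(g-k)\log(1+\theta)+g\big(\theta-\log(1+\theta)\big)\le\theta(g-k)_++\theta^2g/2 .$$
Thus $\theta^2g\ge v$ or $\theta(g-k)\ge v/2$. By (4), $\rho(v)\le\max(v^{-1/2},2/v)\le\sqrt{2/\ell}$. Finally,
$$z\,\mathbb P(E_m\ge z)=\int_\ell^\infty e^{-(v-\ell)}\rho(v)\,dv\le\sqrt{2/\ell}. \qquad∎$$

### C.3 The Payoff of a Bin Rule

**Lemma 9.** *Let $(\tau,y)$ be a bin rule and let $b\in\mathcal Z$.*

*(a) If $b>1$, then $\mathbb E\big[y\,\mathbf 1\{E_\tau\ge y,\ Z_\tau=b\}\big]\le\kappa(2-\kappa)$.*

*(b) For $u>1$, $\mathbb E\big[y\,\mathbf 1\{E_\tau\ge y\ge ub,\ Z_\tau=b\}\big]\le3/\sqrt{\log u}$.*

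*Proof of (a).* We may assume that the rule stops as soon as $b^+$ is reached, since this does not change the payoff. Let $\mu=\mathbb E[E_\tau;\,Z_\tau=b,\,E_\tau<b]$. Paths that end below $b$ contribute at most $\mu$, and $\mu\le b\,\mathbb P(T_b<\infty)=\kappa$.

For the other paths, condition on a history $E_{0:n-1}$ with $\tau\ge n$. Suppose that the rule would stop with threshold $y$ if $E_n\in[b,b^+)$, and put $y'=\max(y,b)$. The event $\{E_n\ge y'\}$ then implies $\tau=n$. By (3), the conditional contribution is at most
$$y'\,\mathbb P(E_n\ge y'\mid E_{0:n-1})\le\kappa\,\mathbb E[E_n;\,\tau=n,\,E_n\ge b\mid E_{0:n-1}].$$
Taking expectations and summing over $n$ gives at most $\kappa\,\mathbb E[E_\tau;E_\tau\ge b]\le\kappa(1-\mu)$. The total is at most $\mu+\kappa(1-\mu)\le\kappa(2-\kappa)$. ∎

*Proof of (b).* Let $a=b\sqrt u$ and $T=T_a$. Let $T'$ be the first time after $T$ at which the process is below $b$. On the event in question, $T\le\tau$. Paths with $T'\le\tau$ contribute at most
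$$\mathbb E[E_\tau;\,T'\le\tau]=\mathbb E[E_{T'};\,T'\le\tau]\le b\,\mathbb P(T<\infty)\le u^{-1/2}\le\frac1{\sqrt{\log u}} .$$

On the remaining paths, $E_T,\dots,E_\tau$ all lie in $[b,b^+)$. Let $(\tau^0,y^0)$ be the output of the rule when it is shown $D_{1:T-1}$, followed forever by the bin containing $b$. This pair is a function of $T$ and $E_{0:T-1}$. On the remaining paths it equals $(\tau,y)$, so they contribute at most
$$\mathbb E\big[y^0\,\mathbf 1\{T<\infty,\ \tau^0\ge T,\ y^0\ge ub,\ E_{\tau^0}\ge y^0\}\big].$$

Condition on $T$ and $E_{0:T-1}$, with $\tau^0\ge T$. By Lemma 6, $E_{\tau^0}$ is distributed as $a/\kappa$ times a fresh null $e$-process after $\tau^0-T+1$ steps. The last display is therefore at most
$$\frac\kappa a\,\sup_{m\ge1,\ t\ge ub}t\,\mathbb P\Big(E_m\ge\frac{\kappa t}a\Big)=\sup_{m\ge1,\ z\ge\kappa\sqrt u}z\,\mathbb P(E_m\ge z)\le\frac2{\sqrt{\log u}},$$
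by Lemma 8. ∎

## D Proof of the Upper Bounds: Two Bins (Theorem 1)

If null $i$ has not exited, then $y_iF(D^i,y_i)\le M(D^i)\le E_A$. If it has exited, Lemma 6 gives
$$y_iF(D^i,y_i)=y_i\min\big\{1,(e_{\max}/y_i)^{1/(1-\kappa)}\big\}\le e_{\max}.$$

Let $I_i$ indicate that tape $i$ reaches $e_{\max}$ within $n_{\max}$ steps, and let $\bar I_m=\frac1m\sum_{i\le m}I_i$. Let $\mathcal D$ be generated by $\omega$ and all the trajectories $D^i$. For each $i$, it is contained in $\sigma(\omega_{-i},D^i)$. Lemma 5, $K\ge K_0$ and $\mathrm{FDP}\le1$ give
$$\mathbb E[\mathrm{FDP}\mid\mathcal D]\le\alpha E_A+\min\Big\{1,\ \alpha e_{\max}\sup_m\bar I_m\Big\}.$$

The $I_i$ are independent Bernoulli variables with mean $P_H$, so $(\bar I_m)$ is a reverse martingale. Doob's inequality gives $\mathbb P(\alpha e_{\max}\sup_m\bar I_m>t)\le q/t$. Lemma 6 gives $q\le\kappa\alpha<1$. Hence
$$\mathrm{FDR}\le\alpha E_A+\int_0^1\min(1,q/t)\,dt=\alpha E_A+q\Big(1+\log\frac1q\Big).$$
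The right side increases with $q$, and $E_A\le1$. This gives the upper bound on $W_1(\alpha,\kappa)$. ∎

## E Proof of the Upper Bounds: Any Number of Bins (Theorems 2 and 3)

Assume $L\ge1$. By Lemma 5, $\mathrm{FDR}=\mathbb E\sum_i\psi_i$. For integers $s\ge0$, define
$$\Delta_s=1+\min_{b\in\mathcal Z}\big|\,s-\lceil\log_2(b/J)\rceil\,\big| .$$
Each positive integer equals $\Delta_s$ for at most $2(J+1)$ values of $s$.

Let $s^*=\lceil\log_2K\rceil$. Call null $i$ *light* if $\psi_i\le x/\Delta_{s^*}$, and *heavy* otherwise. Write $Z^i$ for its final record.

**Step 1: Light nulls.** Put $M_i=M(D^i)$, with $M_i=1$ for $i>K_0$. Since $\psi_i\le\alpha M_i/K\le\alpha2^{1-s^*}M_i$, the sum of $\psi_i$ over light nulls is at most $x\sup_sS_s$, where
$$S_s=\frac1{\Delta_s}\sum_{i\le2^s}\min\Big\{1,\ \frac{2^{1-s}\Delta_sM_i}J\Big\}.$$
By convexity, $(1+J)^v\le1+Jv$ for $v\in[0,1]$. Therefore
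$$(1+J)^{\Delta_sS_s}\le\prod_{i\le2^s}\big(1+2^{1-s}\Delta_sM_i\big).$$

Fix $s$, and evaluate this product after each round, using the trajectories revealed so far. Given $\omega$ and those trajectories, the tapes are independent, each conditioned on its own trajectory. A round changes at most one factor. That factor is chosen beforehand, and its conditional mean is its current value. So the product is a martingale, and its final mean is $(1+2^{1-s}\Delta_s)^{2^s}\le e^{2\Delta_s}$.

Markov's inequality now gives
$$\mathbb P(S_s>t)\le\big(e^2(1+J)^{-t}\big)^{\Delta_s}.$$
For $t\ge4$ the base is at most $1/2$. Summing over $s$, we obtain
$$\mathbb P\Big(\sup_sS_s>t\Big)\le4e^2(1+J)^{1-t}\le60\cdot2^{-t}.$$
Thus $\mathbb E\sup_sS_s\le6+\int_6^\infty60\cdot2^{-t}\,dt\le8$. Light nulls contribute at most $8x$ to the FDR.

**Step 2: Early nulls.** Fix $b\in\mathcal Z$, and consider nulls with $Z^i=b$ and $i<b/J$. This forces $b>1$. Since $\psi_i\le1$, Lemma 6 gives $\mathbb E[\psi_i;Z^i=b]\le\kappa/b$. Inequality (2) and Lemma 9(a) bound the same expectation by $\kappa(2-\kappa)\alpha/i$. Hence
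$$\sum_{i<b/J}\mathbb E[\psi_i;Z^i=b]\le\kappa(2-\kappa)\int_0^{b/J}\min\Big(\frac1b,\frac\alpha v\Big)dv=\kappa(2-\kappa)\,\alpha(1+L).$$
There are at most $J$ such values of $b$. Together they contribute at most $\kappa(2-\kappa)\,x(1+L)$.

**Step 3: Late heavy nulls.** Fix $b\in\mathcal Z$, and consider a heavy null with $Z^i=b$ and $i\ge b/J$. Put $u_i=iJ/b$ and $u=KJ/b$. Then $1\le u_i\le u$ and $\Delta_{s^*}\le2+\log_2u$.

Both factors in $\psi_i=(\alpha y_i/K)\cdot F(D^i,y_i)$ are at most 1. Since the null is heavy, each of them exceeds $x/\Delta_{s^*}$. Therefore
$$y_i>\frac{bu}{2+\log_2u},\qquad F(D^i,y_i)>\frac x{2+\log_2u}.$$

Suppose that $u_i\ge64$. Then $2+\log_2u\le\sqrt u$, so $y_i\ge b\sqrt u\ge b\sqrt{u_i}$. Lemma 7 now gives
$$e^{-L}=x<2(2+\log_2u)\,u^{-1/8}.$$
Since $L\ge1$, this implies $\log u_i\le\log u\le C_0L$ for an absolute constant $C_0\ge5$. No null with $u_i>e^{C_0L}$ and record $b$ can therefore be heavy.

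For $64\le u_i\le e^{C_0L}$, apply (2) to the event $\{Z^i=b,\ y_i\ge b\sqrt{u_i}\}$, and then Lemma 9(b) with the deterministic ratio $\sqrt{u_i}$. For $u_i<64$, use the last bound in (2). In both cases,
$$\mathbb E[\psi_i;\ i\text{ heavy},\ Z^i=b]\le\frac\alpha i\min\Big\{1,\frac5{\sqrt{\log u_i}}\Big\}.$$
The right side decreases with $i$. Its sum over $1\le u_i\le e^{C_0L}$ is at most the first term plus the corresponding integral, and hence at most
$$\alpha+5\alpha\int_0^{C_0L}v^{-1/2}\,dv=\alpha\big(1+10\sqrt{C_0L}\big).$$

**Step 4: Combining the bounds.** Since $|\mathcal Z|\le2J$,
$$\mathrm{FDR}\le8x+\kappa(2-\kappa)\,x(1+L)+2x\big(1+10\sqrt{C_0L}\big)\le\kappa(2-\kappa)\,xL+Cx\sqrt L .$$
This is the upper bound in Theorem 2. Because $\kappa(2-\kappa)\le1$, it also gives the upper bound in Theorem 3. ∎

## F Proof of the Lower Bounds

### F.1 The Model and the Selector

The model has one input for each hypothesis. Its output lies in $(0,1)$ and serves as the $p$-value, and the null states that this output is uniform. There are infinitely many nulls. There are also infinitely many *sure* hypotheses, whose outputs are uniform on $(0,\varepsilon)$. We take $\varepsilon$ so small that one probe gives an $e$-value above each of the finitely many thresholds used below. The selector can open a hypothesis from either family.

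The selector gives a finite list of nulls one *trial* each, in order. Trial $i$ probes null $i$ a bounded number of times, using only its bins, and may end in a *signal*. It has a deterministic threshold $t_i>1/\alpha$. Define
$$\pi_i=\mathbb P(\text{signal}),\qquad \sigma_i=\mathbb P(\text{signal and final $e$-value}\ge t_i),\qquad k_i=\Big\lceil\frac i{\alpha t_i-1}\Big\rceil .$$

At the first signal, say in trial $i$, the selector opens $k_i-1$ sure hypotheses and probes each once. It then opens one more null and spends the rest of the budget on it. We take $N=n_{\max}$ large enough for this plan. If there is no signal, or if the last null exits, the selector continues arbitrarily.

The last null exits with conditional probability at most $1/e_{\max}$. If it does not exit, then $K=i+k_i\le\alpha t_ik_i$. If also $E^i\ge t_i$, then at least $k_i$ final $e$-values reach $K/(\alpha k_i)$, so null $i$ is rejected. The pool contains only $k_i-1$ non-nulls, so every rejection set containing null $i$ has FDP at least $1/k_i$. Therefore
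$$\mathrm{FDR}\ge\Big(1-\frac1{e_{\max}}\Big)\sum_i\frac{\sigma_i}{k_i}\prod_{l<i}(1-\pi_l). \tag{5}$$
The same bound holds for any final step that rejects a superset of what $\mathrm{eBH}(\alpha,K)$ rejects.

We use the edges $b_j=\beta^j$ and let $\beta\to\infty$. The trials come in $J$ consecutive phases, and phase $j$ uses edge $b_j$. It ends at an index of order $b_j$, so it begins at an index $o(b_j)$. If $i/b_j\to v$ and $t_i=\zeta b_j$ for a constant $\zeta$, then $k_i\to\lceil v/(\zeta\alpha)\rceil$ for almost every $v$. The sums below thus converge to integrals by dominated convergence.

### F.2 Crossing Trials (Theorems 1 and 2)

A *crossing trial* at edge $b$ probes until $E\ge b$, at most $m$ times. It signals if the edge is crossed, and its threshold is $b$. By Lemma 6, $\pi_i=\sigma_i\to\kappa/b$ as $m\to\infty$. We take this limit in (5) first, for fixed $\beta$.

**The global null.** End phase $j$ at $\lfloor\alpha b_j\rfloor-1$. Every $k_i$ then equals 1, so the sure hypotheses can be removed from the model. The sum in (5) is $1-\prod_i(1-\pi_i)$, and each phase contributes a factor tending to $e^{-\kappa\alpha}$. Hence $W_J(\alpha,\kappa)\ge1-e^{-\kappa x}$.

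**Two bins.** Let $J=1$ and end the phase at $\lfloor v_1b_1\rfloor$. Let $\beta\to\infty$ and then $v_1\to\infty$. This gives
$$W_1(\alpha,\kappa)\ge\int_0^\infty\frac{\kappa e^{-\kappa v}}{\lceil v/\alpha\rceil}\,dv=(e^{\kappa\alpha}-1)\log\frac1{1-e^{-\kappa\alpha}}\ge\kappa\alpha\log\frac1{\kappa\alpha},$$
which completes the proof of Theorem 1.

**Any number of bins.** Let $L\ge1$, and end phase $j$ at $\lfloor v_1b_j\rfloor$, where $v_1=1/(JL)$. In the limit, $\sum_i\pi_i\le1/L$, so every product in (5) is at least $1-1/L$. The limiting contribution of each phase to $\sum_i\sigma_i/k_i$ is at least
$$\kappa\int_0^{v_1}\frac{dv}{1+v/\alpha}=\kappa\alpha\log\Big(1+\frac1{xL}\Big)\ge\kappa\alpha(L-\log L). \tag{6}$$
Hence
$$W_J(\alpha,\kappa)\ge(1-1/L)\,\kappa x(L-\log L)\ge\kappa x(L-\log L-1),$$
which completes the proof of Theorem 2. ∎

### F.3 Waiting Trials (Theorem 3)

Let $J\ge2$ and $L\ge2$. A *waiting trial* at an edge $b<e_{\max}$ begins as a crossing trial. If the edge is crossed, it probes $n=\lceil L/(1-\kappa)^2\rceil$ more times, ending early only if the null exits. It then signals if the final $e$-value is at least $b$, which the bins reveal. Its threshold is $be^{L/2}$.

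Let $\xi=U^{\kappa-1}E_n$. By Lemma 6, the final value after a crossing would have the law of $b\xi$ in the absence of freezing. When $\beta\ge e^{L/2}$, an exit leaves the value at or above the threshold. So, as $m\to\infty$, the limiting probabilities satisfy
$$\pi_i\le\frac\kappa b\,\mathbb P(\xi\ge1)+\frac1{e_{\max}},\qquad \sigma_i\ge\frac\kappa b\,\mathbb P(\xi\ge e^{L/2}).$$

Each increment of $\log E_n$ has the form $(1-\kappa)(X-1)+(1-\kappa+\log\kappa)$, with $X$ standard exponential. As $\kappa\to1$, the central limit theorem gives $\log\xi\Rightarrow\mathcal N(-L/2,L)$. Let $\bar\Phi$ be the standard normal tail. Using
$$\frac z{1+z^2}\cdot\frac{e^{-z^2/2}}{\sqrt{2\pi}}\le\bar\Phi(z)\le e^{-z^2/2}\qquad(z>0),$$
we obtain
$$\mathbb P(\xi\ge1)\to\bar\Phi(\sqrt L/2)\le e^{-L/8},\qquad \mathbb P(\xi\ge e^{L/2})\to\bar\Phi(\sqrt L)\ge\frac{e^{-L/2}}{6\sqrt L}.$$

Put $v_1=1/(JL)$ and $v_2=v_1e^{L/8}$. In phase $j$, run crossing trials up to index $\lfloor v_1b_j\rfloor$. If $j<J$, continue with waiting trials up to index $\lfloor v_2b_j\rfloor$. Take the limits $m\to\infty$, $\beta\to\infty$ and $\kappa\to1$, in that order.

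There are at most $v_2b_{J-1}$ waiting trials, so their terms $1/e_{\max}$ sum to at most $v_2/\beta\to0$. In the limit, therefore,
$$\sum_i\pi_i\le Jv_1+Jv_2e^{-L/8}=\frac2L .$$

The crossing trials of each phase contribute (6) with $\kappa=1$. Also, $\alpha e^{L/2}=e^{-L/2}/J\le v_1$. The waiting trials of each phase $j<J$ thus add at least
$$\frac{e^{-L/2}}{6\sqrt L}\int_{v_1}^{v_2}\frac{dv}{1+v/(\alpha e^{L/2})}\;\ge\;\frac\alpha{6\sqrt L}\int_{v_1}^{v_2}\frac{dv}{2v}\;=\;\frac{\alpha\sqrt L}{96}$$
to $\sum_i\sigma_i/k_i$. Since $J-1\ge J/2$, inequality (5) yields
$$W_J(\alpha)\ge\Big(1-\frac2L\Big)\,x\Big(L-\log L+\frac{\sqrt L}{192}\Big).$$
Once $L$ exceeds an absolute constant, this is at least $xL+x\sqrt L/200$. This completes the proof of Theorem 3. ∎

### F.4 Why the Calibrator Matters

Replace $\kappa p^{\kappa-1}$ by $2\cdot\mathbf 1\{p\le1/2\}$, and use the three bins $[0,0.99)$, $[0.99,e_{\max})$ and $[e_{\max},\infty)$. After $n$ probes, a null $e$-process equals either $0$ or $2^n$, so its bin reveals its value.

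Fix any integer $J'\ge1$. Let $\beta$ be a power of 2, and set $e_{\max}=\beta^{J'}$. The selector can now run crossing trials at each level $\beta^j$ with $j\le J'$, and such a trial signals with probability $\beta^{-j}$. As $\beta\to\infty$, the global-null construction of App. F.2 gives a lower bound on the FDR that tends to $1-e^{-\alpha J'}$. Since $J'$ is arbitrary, the worst-case FDR with three bins is 1 at every nominal level $\alpha$.
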